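# A Short Convergence Proof for Fully Distributed Cooperation of Uncertain Mobile Manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Ren and Hirche for networked mobile manipulators that carry a rigidly grasped object under uncertain kinematics and dynamics. We assume a directed graph with a spanning tree, a bounded smooth reference, and their gain and wrench conditions. We consider solutions that exist for all time and stay away from kinematic singularities, with the exact Jacobian pseudoinverse that their proof uses. The error system is then stable, and the tracking and synchronization errors vanish in both pose and velocity. Two observations shorten the proof. The rigid grasp reduces the analysis of the synchronization network to one weighted average, and the velocity errors vanish without any bound on accelerations or contact wrenches. The internal wrench error is bounded provided that the robust torque term is bounded. The original proof uses this proviso tacitly, and an example shows that the wrench claim is false without it.

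*Index Terms:* cooperative manipulation, adaptive control, uncertain kinematics, directed graphs, Barbălat's lemma.

## I. Introduction

Robots that hold a common object are coupled both by their communication network and by the object itself. If only some of them know the desired trajectory, and none knows its own model exactly, each robot must estimate the task, its kinematics and its dynamics while the object is moving.

Ren and Hirche [1] proposed a fully distributed controller for this problem. Their main result, Theorem 2 of [1], asserts stability, convergence of the tracking and synchronization errors, and approach of the internal wrench error to a neighborhood of zero. It rests on their Theorem 1, which concerns the trajectory estimator. We prove both theorems without using any lemma of [1]. All comments refer to the arXiv version.

### A. Related Work

The controller combines the sliding variable and energy function of Slotine and Li [2], an adaptive Jacobian [3], and a cross-coupling error [4]. The proof in [1], the only earlier one known to us, begins with a joint Lyapunov function for the kinematic and dynamic loops. It then applies an input–output result to the Laplacian dynamics. To reach the velocity errors, it solves for the constraint wrenches in closed form and bounds the accelerations.

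The closest alternative is the separation analysis of Wang [5] and of Wang and Xie [6], developed for related controllers without a grasped object. We borrow its idea of using one energy function per loop. That analysis still needs the poles of the network transfer matrix [6] and a bound on joint accelerations [5], [6]. In a closed chain, an acceleration bound involves the contact wrenches, which are usually computed from Gauss's principle [7], [8].

Rigidity is used in [9], [10] to work with a single object error when the reference is known to the team. Averaging with a left null vector of the Laplacian is standard in consensus theory. We combine these two ideas for robots whose references disagree.

The remaining tools are also known. Estimators for linearly parametrized references appear in [11], [12]. Diagonal Lyapunov matrices for M-matrices are classical [13], and we use the weights given in [14]. Our form of Barbălat's lemma is proved by the averaging argument of [15]. Karafyllis and Chaillet [16] showed earlier that relaxing this lemma removes the need for two-sided derivative bounds.

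### B. Contribution

Under Assumptions 1–6 and the gain conditions of [1], and for solutions defined for all time, the proof is simplified as follows.

1. The rigid grasp and one weighted average give a pointwise bound on all pose errors. The synchronization network needs no spectral or input–output analysis.
2. Velocity convergence follows from the energy balance, with no bound on accelerations or wrenches.
3. The wrench estimate follows from the fact that internal wrenches sum to zero. No constraint equation is solved.
4. One quadratic function treats the position and orientation estimators together.

The statement differs from a literal reading of [1] in two places. The primary task must use the exact pseudoinverse, and the wrench claim needs a bounded robust torque. The proof in [1] relies on both, and Section V shows that the respective claims fail without them. As in [1], existence of solutions is presupposed.

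## II. Problem Formulation

### A. Preliminaries

There are $N$ robots. A pose $x=(p,o)\in\mathbb R^m$ has a translational and a rotational part, and $z^p,z^o$ denote the corresponding parts of a vector $z$. A symbol without its robot index is the stacked vector. We write $\hat\theta$ for an estimate of $\theta$, and $\tilde\theta=\hat\theta-\theta$.

A *solution* is defined on $[0,\infty)$, has locally absolutely continuous states, and satisfies the equations almost everywhere. Bounds on derivatives, torques and wrenches are also meant almost everywhere. The letter $c$ denotes positive constants that may depend on the solution but not on time.

*Assumption 1 (rigid grasp).* The end-effector poses $x_{e,i}$ and the pose $x_t=(p_t,o_t)$ of the object's operational point satisfy

$$x_{e,i}=x_t+\mathcal T_i(o_t),\qquad \mathcal T_i(o)=(R(o)r_i,\ \phi_i),\tag{1}$$

where $r_i,\phi_i$ are constant and the rotation matrix $R(o)$ is smooth with bounded derivative.

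As in [1], a fixed relative orientation is thus modeled by a constant offset. We will use repeatedly that

$$[\mathcal T_i(o)-\mathcal T_i(o')]^o=0,\qquad \|\mathcal T_i(o)-\mathcal T_i(o')\|\le c\|o-o'\|.\tag{2}$$

### B. Kinematics and dynamics of the interconnected system

Let $q_i$ be the configuration of robot $i$, and let $\dot\zeta_i$ be its velocity after elimination of the nonholonomic constraint. With $\dot x_{obj}$ the velocity of the object at its center of mass,

$$\dot q_i=H_i(q_i)\dot\zeta_i,\qquad \dot x_{e,i}=J_{e,i}\dot\zeta_i=J_{o,i}\dot x_{obj},\tag{3}$$

where the grasp Jacobian $J_{o,i}$ is invertible. The equations of motion are

$$\begin{aligned}M_{r,i}\ddot\zeta_i+C_{r,i}\dot\zeta_i+G_{r,i}&=\tau_i-J_{e,i}^TF_{e,i},\\ M_o\ddot x_{obj}+C_o\dot x_{obj}+g_o&=F_o:=\textstyle\sum_iJ_{o,i}^TF_{e,i}.\end{aligned}\tag{4}$$

Here $F_{e,i}$ is the contact wrench. The first equation is the restriction of a Lagrangian model $(M_i,C_i)$ to the admissible velocities. As usual, $\dot M_i-2C_i$ and $\dot M_o-2C_o$ are skew-symmetric.

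Let the load shares $\beta_i(t)\ge0$ be Lipschitz with $\sum_i\beta_i=1$. They are scalars, as the formula for $M_{s,i}$ below requires and as in the simulations of [1]. Define the internal wrench $F_{I,i}=J_{o,i}^TF_{e,i}-\beta_iF_o$ and the matrix $J_{\phi,i}=J_{o,i}^{-1}J_{e,i}$. Then

$$\textstyle\sum_iF_{I,i}=0,\qquad J_{\phi,i}\dot\zeta_i=\dot x_{obj},\tag{5}$$

and substitution in (4) gives

$$M_{s,i}\ddot\zeta_i+C_{s,i}\dot\zeta_i+G_{s,i}=\tau_i-J_{\phi,i}^TF_{I,i},\tag{6}$$

with

$$\begin{aligned}M_{s,i}&=M_{r,i}+\beta_iJ_{\phi,i}^TM_oJ_{\phi,i},\\ C_{s,i}&=C_{r,i}+\beta_iJ_{\phi,i}^T(C_oJ_{\phi,i}+M_o\dot J_{\phi,i}),\\ G_{s,i}&=G_{r,i}+\beta_iJ_{\phi,i}^Tg_o.\end{aligned}$$

*Property 1 (model hypothesis).* There are known regressors and unknown constant parameters such that, for all vectors $z,z',F$,

$$\begin{aligned}J_{e,i}z&=Y_{k,i}(q_i,z)\theta_{k,i},\\ J_{\phi,i}^TF&=Y_{Id,i}(q_i,F)\theta_{Id,i},\\ M_{s,i}z'+C_{s,i}z+G_{s,i}&=Y_{d,i}(q_i,\dot\zeta_i,z,z',\beta_i)\theta_{d,i}.\end{aligned}$$

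The estimated Jacobian $\hat J_{e,i}$ is obtained by replacing $\theta_{k,i}$ with $\hat\theta_{k,i}$.

*Assumption 2 (finite joint space).* The model functions and regressors are smooth. They depend on the configuration only through variables that stay in a compact set, such as angles modulo $2\pi$. The inertia matrices are positive definite on this set.

In particular, $M_{s,i}$ is bounded and uniformly positive definite.

*Property 2.* If $\vartheta_i\ge\sup_t\|\dot\beta_iJ_{\phi,i}^TM_oJ_{\phi,i}\|$, then $z^T(\dot M_{s,i}-2C_{s,i})z\le\vartheta_i\|z\|^2$ for all $z$.

The proof is in Appendix A.

### C. Communication topology

Robot $i$ receives data from the robots in $\mathcal N_i$. The Laplacian is given by $(\mathcal Lz)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)$. Set $b_i=1$ if robot $i$ knows the desired trajectory $x_{td}=(p_{td},o_{td})$ and $b_i=0$ otherwise, and let $\mathcal B=\operatorname{diag}(b_i)$.

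*Assumption 3.* The graph has a directed spanning tree whose root has $b_i=1$.

*Lemma 1.* Under Assumption 3 there are $D=\operatorname{diag}(d_i)>0$ and $\mu>0$ such that $z^TD(\mathcal L+\mathcal B)z\ge\mu\|z\|^2$ for all $z$.

This is known [13], [14], and Appendix A includes a proof. The weights $d_i$ enter only the analysis. They replace the weights in Lemma 1 of [1], which do not work for every graph; see [14].

## III. Distributed Adaptive Cooperation

This section recalls the scheme of [1]. Scalar gains are positive constants, and matrix gains are constant, symmetric and positive definite. The only exception is the time-varying gain $k_{r,i}$.

### A. Distributed cooperative task allocation

The desired trajectory is $x_{td}=\Phi(t)\theta_{tr}$, where $\Phi=I_m\otimes\mathcal F_{tr}$ and $\mathcal F_{tr}(t)$ is a row of known basis functions.

*Assumption 4 (bounded commands).* The basis $\mathcal F_{tr}$ is $C^2$, and it is bounded together with its first two derivatives. The desired internal wrenches $F_{Id,i}$ are bounded. The subtask velocities $\dot x_{sr,i}$, if present, are bounded and Lipschitz.

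Robot $i$ maintains an estimate $\hat x_{d,i}$ of its own desired pose, with error

$$\delta_i=\hat x_{d,i}-x_{td}-\mathcal T_i(o_{td}).$$

If $b_i=1$, it uses $\bar o_i=o_{td}$ and $\hat\theta_{tr,i}=\theta_{tr}$. Otherwise it uses $\bar o_i=\hat x_{d,i}^o-\phi_i$ and adapts $\hat\theta_{tr,i}$. Define

$$\begin{aligned}\gamma_i&=\textstyle\sum_{j\in\mathcal N_i}\big[\hat x_{d,i}-\hat x_{d,j}-\mathcal T_i(\bar o_i)+\mathcal T_j(\bar o_i)\big]+b_i\delta_i,\\ \varepsilon_i&=\hat x_{d,i}-\Phi\hat\theta_{tr,i}-\mathcal T_i(\bar o_i).\end{aligned}\tag{7}$$

With scalar gains $\kappa_i$ and $\Gamma_{tr,i}$, the estimator is

$$\dot\varepsilon_i=-\kappa_i\gamma_i,\qquad \dot{\hat\theta}_{tr,i}=-(1-b_i)\Gamma_{tr,i}\Phi^T\gamma_i.\tag{8}$$

*Remark 1.* This is the form analyzed in [1], where $\kappa_i=\kappa\mathcal P_i$. The expanded law displayed there differs by a sign misprint in the leader's offset term. Our $\bar o_i$ makes explicit the orientation estimate used in that analysis.

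### B. Internal wrench regulation

Write $\tilde F_{I,i}=F_{Id,i}-F_{I,i}$. The wrenches referred to the contact point are $\bar F_{I,i}=J_{o,i}^{-T}F_{I,i}$ and $\bar F_{Id,i}=J_{o,i}^{-T}F_{Id,i}$.

*Assumption 5.* $\|\bar F_{I,i}\|\le\|F_{e,i}\|$.

This follows by the Cauchy–Schwarz inequality from the physical plausibility constraints [17] imposed in [1].

With the sliding vector $s_i$ defined below, the robust torque in the closed-loop equation of [1] is

$$\tau_{r,i}=-k_{r,i}\hat J_{e,i}^T\hat J_{e,i}s_i,\tag{9}$$

and its gain $k_{r,i}(t)\ge0$ is required to satisfy

$$k_{r,i}\|\hat J_{e,i}s_i\|^2\ge\|J_{e,i}s_i\|\big(\|\bar F_{Id,i}\|+\|F_{e,i}\|\big).\tag{10}$$

Since $s_i^TJ_{\phi,i}^T\tilde F_{I,i}=(J_{e,i}s_i)^T(\bar F_{Id,i}-\bar F_{I,i})$, Assumption 5 and (10) give

$$s_i^T\big(\tau_{r,i}+J_{\phi,i}^T\tilde F_{I,i}\big)\le0.\tag{11}$$

*Remark 2.* Condition (10) involves the true Jacobian and a wrench that itself depends on the torque. As in [1], it is a hypothesis on the solution. We do not claim that it can always be enforced.

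### C. Distributed adaptive control

The observer is

$$\dot x_{o,i}=\hat J_{e,i}\dot\zeta_i-\alpha_i\tilde x_{o,i},\qquad \tilde x_{o,i}=x_{o,i}-x_{e,i}.\tag{12}$$

Put $\Delta x_{e,i}=x_{e,i}-\hat x_{d,i}$ and $\Delta x_{o,i}=x_{o,i}-\hat x_{d,i}$. The cross-coupling error is

$$e_i=\Delta x_{o,i}+k_{c,i}\int_0^t\sum_{j\in\mathcal N_i}(\Delta x_{o,i}-\Delta x_{o,j})\,dr.\tag{13}$$

The reference velocity and the sliding vector are

$$\begin{aligned}v_i&=\dot{\hat x}_{d,i}-k_{c,i}\textstyle\sum_{j\in\mathcal N_i}(\Delta x_{o,i}-\Delta x_{o,j})-\Lambda_ie_i,\\ \dot\zeta_{r,i}&=\hat J_{e,i}^\dagger v_i+\hat N_i(\hat J_{s,i}\hat N_i)^\dagger\big(\dot x_{sr,i}-\hat J_{s,i}\hat J_{e,i}^\dagger v_i\big),\\ s_i&=\dot\zeta_i-\dot\zeta_{r,i}.\end{aligned}\tag{14}$$

Here $\hat N_i=I-\hat J_{e,i}^\dagger\hat J_{e,i}$, and $\hat J_{s,i}(q_i,\hat\theta_{k,i})$ is the smooth estimated Jacobian of an optional subtask.

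*Assumption 6 (no singularities).* Along the solution, $J_{e,i}$ and $\hat J_{e,i}$ have full row rank, with smallest singular values bounded away from zero. If there is a subtask, either the same holds for $\hat J_{s,i}\hat N_i$, or its pseudoinverse is replaced by a smooth damped inverse.

Consequently $\hat J_{e,i}\dot\zeta_{r,i}=v_i$. Moreover, $\dot\zeta_{r,i}$ is a smooth function of $(q_i,\hat\theta_{k,i},v_i,\dot x_{sr,i})$. This function and its first derivatives are bounded along the solution whenever $\hat\theta_{k,i}$ and $v_i$ are bounded.

Stack $\theta_i=(\theta_{d,i},\theta_{Id,i})$ and

$$Y_i=\big[\,Y_{d,i}(q_i,\dot\zeta_i,\dot\zeta_{r,i},\ddot\zeta_{r,i},\beta_i)\quad Y_{Id,i}(q_i,F_{Id,i})\,\big].$$

With $Y_{k,i}$ evaluated at $(q_i,\dot\zeta_i)$, the control and update laws are

$$\tau_i=Y_i\hat\theta_i-\big(K_{s,i}\hat J_{e,i}^T\hat J_{e,i}+K_{\vartheta,i}I\big)s_i+\tau_{r,i},\tag{15}$$

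$$\dot{\hat\theta}_i=-\Gamma_iY_i^Ts_i,\qquad \dot{\hat\theta}_{k,i}=-\alpha_iK_{o,i}\Gamma_{k,i}Y_{k,i}^T\tilde x_{o,i}.\tag{16}$$

The gains $\Lambda_i,\Gamma_i,\Gamma_{k,i}$ are matrices, and the others are scalars.

## IV. Stability and Convergence Analysis

We derive the inequalities on which the two theorems rest. The passage to the limit is carried out in the Appendix.

For the estimator, introduce

$$y_i=\varepsilon_i+\Phi\tilde\theta_{tr,i}=\hat x_{d,i}-x_{td}-\mathcal T_i(\bar o_i).$$

The definitions give

$$\bar o_i=o_{td}+(1-b_i)y_i^o,\qquad \delta_i=y_i+\mathcal T_i(\bar o_i)-\mathcal T_i(o_{td}),\tag{17}$$

$$\gamma_i=\sum_{j\in\mathcal N_i}(y_i-y_j)+b_iy_i+\sum_{j\in\mathcal N_i}\big[\mathcal T_j(\bar o_i)-\mathcal T_j(\bar o_j)\big].\tag{18}$$

By (2) and (17), the last sum in (18) has zero rotational part and norm at most $c\|y^o\|$. For $\star\in\{p,o\}$, set

$$V^\star=\frac12\sum_id_i\left(\frac{\|\varepsilon_i^\star\|^2}{\kappa_i}+\frac{\|\tilde\theta_{tr,i}^\star\|^2}{\Gamma_{tr,i}}\right).$$

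Since $\tilde\theta_{tr,i}=0$ when $b_i=1$, the law (8) gives $\dot V^\star=-\sum_id_i(y_i^\star)^T\gamma_i^\star$. Lemma 1, applied to each coordinate, yields

$$\dot V^o\le-\mu\|y^o\|^2,\qquad \dot V^p\le-\mu\|y^p\|^2+c\|y^p\|\|y^o\|.$$

For a sufficiently large constant $\lambda$, Young's inequality therefore gives

$$\tfrac{d}{dt}\big(V^p+\lambda V^o\big)\le-\tfrac\mu2\|y\|^2.\tag{19}$$

**Theorem 1.** *Under Assumptions 1, 3 and 4, the estimator (8) achieves $\delta_i\to0$ and $\dot\delta_i\to0$ for all positive gains. The signals $\hat\theta_{tr,i}$, $\hat x_{d,i}$, $\dot{\hat x}_{d,i}$ and $\ddot{\hat x}_{d,i}$ are bounded.*

*Proof.* See Appendix B. ∎

We turn to the controller. Equations (6) and (12)–(15), with $\hat J_{e,i}\dot\zeta_{r,i}=v_i$, give the closed loop

$$\dot{\tilde x}_{o,i}=-\alpha_i\tilde x_{o,i}+Y_{k,i}\tilde\theta_{k,i},\tag{20}$$

$$M_{s,i}\dot s_i+C_{s,i}s_i=Y_i\tilde\theta_i-\big(K_{s,i}\hat J_{e,i}^T\hat J_{e,i}+K_{\vartheta,i}I\big)s_i+\tau_{r,i}+J_{\phi,i}^T\tilde F_{I,i},\tag{21}$$

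$$\dot e_i+\Lambda_ie_i=u_i:=\hat J_{e,i}s_i-\alpha_i\tilde x_{o,i}.\tag{22}$$

Take one energy function for each of (20) and (21):

$$\begin{aligned}W_i&=\tfrac12\alpha_iK_{o,i}\|\tilde x_{o,i}\|^2+\tfrac12\tilde\theta_{k,i}^T\Gamma_{k,i}^{-1}\tilde\theta_{k,i},\\ U_i&=\tfrac12s_i^TM_{s,i}s_i+\tfrac12\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i.\end{aligned}$$

The update laws (16) cancel the parameter terms. With Property 2 and (11), what remains is

$$\dot W_i=-\alpha_i^2K_{o,i}\|\tilde x_{o,i}\|^2,\tag{23}$$

$$\dot U_i\le-\big(K_{\vartheta,i}-\tfrac12\vartheta_i\big)\|s_i\|^2-K_{s,i}\|\hat J_{e,i}s_i\|^2.\tag{24}$$

The grasp now lets us pass from $e$ to the tracking errors. Let $\Delta x_t=x_t-x_{td}$ be the error of the object. By (1),

$$\Delta x_{e,i}=\Delta x_t+\mathcal T_i(o_t)-\mathcal T_i(o_{td})-\delta_i.\tag{25}$$

For small $h>0$, the matrix $I-h\operatorname{diag}(k_{c,i})\mathcal L$ is stochastic, so it has a stationary probability vector $\pi$. Then $\pi^T\operatorname{diag}(k_{c,i})\mathcal L=0$, and averaging (13) with the weights $\pi_i$ removes the integrals. Substituting $\Delta x_{o,i}=\Delta x_{e,i}+\tilde x_{o,i}$ and (25), we obtain

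$$\Delta x_t+\sum_i\pi_i\big[\mathcal T_i(o_t)-\mathcal T_i(o_{td})\big]=\sum_i\pi_i\big(e_i-\tilde x_{o,i}+\delta_i\big).\tag{26}$$

By (2), the sum on the left has zero rotational part and norm at most $c\|\Delta x_t^o\|$. The rotational part of (26) therefore bounds $\Delta x_t^o$, and the translational part then bounds $\Delta x_t^p$. Together with (25), this gives, at every instant,

$$\|\Delta x_t\|+\|\Delta x_e\|\le c\big(\|e\|+\|\tilde x_o\|+\|\delta\|\big).\tag{27}$$

**Theorem 2.** *Let $K_{\vartheta,i}>\vartheta_i/2$ for all $i$. Consider a solution on $[0,\infty)$ of the model (3), (4), with Property 1, under the scheme (8), (9), (12)–(16). Suppose that Assumptions 1–6 and the gain condition (10) hold. Then:*

1. *(Stability.) The error $\xi=(s,e,\tilde x_o,\tilde\theta_k,\tilde\theta)$ satisfies $\sup_t\|\xi(t)\|\le c_0\|\xi(0)\|$, where $c_0$ depends only on the constant gains and the inertia bounds. The velocities $\dot\zeta_i$, all estimates, and the torques $\tau_i-\tau_{r,i}$ are bounded.*

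2. *(Tracking and synchronization.) As $t\to\infty$, for all $i,j$,*
$$\Delta x_{e,i}\to0,\quad \Delta\dot x_{e,i}\to0,\quad \Delta x_{e,i}-\Delta x_{e,j}\to0,\quad \Delta\dot x_{e,i}-\Delta\dot x_{e,j}\to0,$$
*and $x_t-x_{td}\to0$.*

3. *(Internal wrench.) For almost all $t\ge0$,*
$$\|\tilde F_I(t)\|\le c\big(1+\|\tau_r(t)\|\big),\tag{28}$$
*and the same bound holds for $\tau$, $\ddot\zeta$ and $F_e$. If $\tau_r$ is bounded, all these signals are bounded, and $\tilde F_I$ lies in a fixed ball about zero from $t=0$ on.*

*Proof.* See Appendix C. ∎

*Remark 3.* In [1] the wrench error is said to approach a neighborhood of zero exponentially. Neither a radius nor a rate is given, and the proof there concludes with boundedness of $\tilde F_I$. An estimate $\|\tilde F_I(t)\|\le r+ce^{-\lambda t}$ with unspecified constants is indeed equivalent to boundedness, and this is the sense in which part 3 proves the claim.

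The proof in [1] also asserts that $\tau$ is bounded. By part 1, this is equivalent to boundedness of $\tau_r$, which (10) does not imply. Parts 1 and 2 do not need it.

## V. Validation of the Hypotheses

Three examples show that the qualifications above are needed. In each, the motion is along a line, $x=x_t$, and $J_{e,i}=J_{o,i}=1$. The trajectory estimates, kinematic estimates and observers are initially exact, and hence remain exact.

### A. The robust torque must be bounded

Two robots of mass 3 hold an object of mass 1. Take $\beta=(1,0)$; zero shares also occur in the simulations of [1]. Let $x_{td}=0$, $F_{Id,i}=0$, $\Lambda_i=\frac14$, $K_{s,i}=K_{\vartheta,i}=\frac18$, $\Gamma_i=I$ and $\hat\theta_{d,i}(0)=0$.

Choose a continuous unbounded function $a(t)\ge e^{-t}$ with $\int_t^\infty a\le2e^{-t}$, for instance $e^{-t}$ plus thin spikes. Define $x$ by $\ddot x=-a$ and $x,\dot x\to0$. Both $\dot x$ and $-x$ lie in $[e^{-t},2e^{-t}]$, so

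$$s_1=s_2=s=\dot x+x/4\in\big[\tfrac12e^{-t},\,2e^{-t}\big].$$

Here $Y_{d,i}=-\dot x/4$, and (16) gives $0\le\hat\theta_{d,i}\le\frac12$. Hence the torque without the robust term, $\tau^0=-(\hat\theta_{d,i}\dot x+s)/4$, lies in $[-a,0]$.

Define the gains by

$$k_{r,1}s=5a+\tau^0\ge4a,\qquad k_{r,2}s=2a+\tau^0\ge a.$$

Then $\tau=(-5a,-2a)$, and (4) holds with $F_e=(-2a,a)$ and $F_I=(-a,a)$. Condition (10) and all assumptions are satisfied, as are the plausibility constraints $F_{I,i}^2\le F_{e,i}F_{I,i}$ of [1]. Nevertheless $\tilde F_I$ is unbounded.

### B. The radius depends on the initial estimates

Place the same system at rest at $x=0$. Take $F_{Id}=(1,-1)$ and $\hat\theta_{Id,i}=1+h$ with $h>0$, the true value being 1. Then $s=0$, no estimate changes, and $\tau=F_e=F_I=(1+h)F_{Id}$ gives a solution satisfying all hypotheses. Each wrench error has magnitude $h$ forever. Thus no single ball serves all initial estimates.

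### C. The primary pseudoinverse must be exact

A damped primary inverse is offered as an option in [1]. Take one robot with exact parameters and $s(0)=0$, so that $s\equiv0$. Damping replaces $\hat J_e^\dagger=1$ by a constant $\rho\in(0,1)$. The error $e=x-x_{td}$ then obeys

$$\dot e+\rho\Lambda e=(\rho-1)\dot x_{td},$$

and it does not tend to zero for $x_{td}=\sin t$.

## VI. Conclusion

Under the stated grasp, graph, regularity and gain conditions, convergence of the scheme of [1] follows from three dissipation inequalities and one weighted average. Tracking in pose and velocity is established before any wrench is estimated. The internal wrench error is bounded when the robust torque is bounded, and it can be unbounded otherwise. Whether a causal feedback can enforce (10) with bounded torque is not settled here.

## Appendix

### A. Proofs of Property 2 and Lemma 1

*Proof of Property 2.* Suppose that $M$ is symmetric and $\dot M-2C$ is skew-symmetric. For any matrix function $T(t)$,

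$$\tfrac{d}{dt}(T^TMT)-2T^T(CT+M\dot T)=T^T(\dot M-2C)T+\big(\dot T^TMT-T^TM\dot T\big)$$

is skew-symmetric. Apply this to the robot with $T=H_i$, which produces $(M_{r,i},C_{r,i})$, and to the object with $T=J_{\phi,i}$. It follows that the symmetric part of $\dot M_{s,i}-2C_{s,i}$ is $\dot\beta_iJ_{\phi,i}^TM_oJ_{\phi,i}$. ∎

*Proof of Lemma 1.* Put $\mathcal H=\mathcal L+\mathcal B$. Suppose that $\mathcal Hz\ge0$ entrywise and that $z$ has a negative minimum at $i$. All terms of

$$(\mathcal Hz)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)+b_iz_i$$

are nonpositive, so all vanish. Thus $b_i=0$, and every neighbor of $i$ also attains the minimum. Following the tree to its root gives a contradiction.

Hence $\mathcal Hz\ge0$ implies $z\ge0$. Therefore $\mathcal H$ is invertible with a nonnegative inverse, and the vectors $w=\mathcal H^{-1}1_N$ and $w'=\mathcal H^{-T}1_N$ are positive.

Let $d_i=w_i'/w_i$ and $S=\operatorname{diag}(w_i)$. The symmetric matrix $S(D\mathcal H+\mathcal H^TD)S$ has nonpositive off-diagonal entries and row sums $w_i'+w_i>0$. It is strictly diagonally dominant with positive diagonal, hence positive definite. So is $D\mathcal H+\mathcal H^TD$. ∎

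### B. Proof of Theorem 1

We use Barbălat's lemma in the following form.

*Lemma A-1.* Let $f=g+h$ be continuous, where $g$ is Lipschitz and $h(t)\to0$. If $\int_0^tf$ converges as $t\to\infty$, then $f(t)\to0$.

*Proof.* Let $L$ be a Lipschitz constant of $g$. For every $a>0$,

$$\|f(t)\|\le\frac1a\Big\|\int_t^{t+a}f\Big\|+La+2\sup_{r\ge t}\|h(r)\|.$$

Let $t\to\infty$ and then $a\to0$. ∎

*Proof of Theorem 1.* By (19), $\varepsilon$ and $\tilde\theta_{tr}$ are bounded and $y\in L_2$. By Assumption 4, $y$ is bounded as well.

Equations (17) and (18) express $\delta$ and $\gamma$ as smooth functions of $(y,o_{td})$. So $\gamma$ is bounded, and (8) with $y_i=\varepsilon_i+\Phi\tilde\theta_{tr,i}$ bounds $\dot y$. Then $\dot\gamma$ is bounded, and differentiating (8) bounds $\ddot y$. Hence $\delta$, $\dot\delta$ and $\ddot\delta$ are bounded, as are $\hat x_{d,i}=x_{td}+\mathcal T_i(o_{td})+\delta_i$ and its first two derivatives.

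Lemma A-1 applied to $\|y\|^2$ gives $y\to0$, and so $\delta\to0$ by (17). Applied to $\dot\delta$, it gives $\dot\delta\to0$. ∎

### C. Proof of Theorem 2

*Step 1: stability.* Integrate (23) and (24). The signals $s$, $\tilde x_o$, $\tilde\theta_k$ and $\tilde\theta$ are bounded by a multiple of $\|\xi(0)\|$. The $L_2$ norms of $\tilde x_{o,i}$ and $\hat J_{e,i}s_i$, and hence of $u_i$, obey a bound of the same kind. Also $s\in L_2$.

Variation of constants in (22) and the Cauchy–Schwarz inequality give, for $t\ge t_0$,

$$\|e_i(t)\|\le e^{-\lambda_i(t-t_0)}\|e_i(t_0)\|+(2\lambda_i)^{-1/2}\|u_i\|_{L_2(t_0,\infty)},$$

where $\lambda_i$ is the least eigenvalue of $\Lambda_i$. Taking $t_0=0$ completes the bound on $\xi$. Taking $t_0=t/2$ shows that $e\to0$.

*Step 2: bounded rates.* By (27) and Theorem 1, $\Delta x_e$ and $\Delta x_o=\Delta x_e+\tilde x_o$ are bounded. By (14), so are $v$, $\dot\zeta_r$ and $\dot\zeta=\dot\zeta_r+s$.

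Equations (3), (12), (16), (20) and (22) then bound $\dot q$, $\Delta\dot x_o$, $\dot{\hat\theta}_k$, $\dot{\tilde x}_o$ and $\dot e$. Since $\ddot{\hat x}_d$ is bounded, so is $\dot v$, and the chain rule bounds $\ddot\zeta_r$. Consequently $Y_i$, $\dot{\hat\theta}_i$ and $\tau_i-\tau_{r,i}$ are bounded. This proves part 1.

*Step 3: convergence.* We apply Lemma A-1 three times.

First, $\|\tilde x_o\|^2$ is Lipschitz and integrable, so $\tilde x_o\to0$. The right side of (27) now tends to zero, and therefore $\Delta x_e\to0$ and $\Delta x_t\to0$.

Second, $U_i$ decreases to a limit $U_i^\infty$, and

$$\tfrac12s_i^TM_{s,i}s_i=\Big(U_i^\infty-\tfrac12\tilde\theta_i^T\Gamma_i^{-1}\tilde\theta_i\Big)+\big(U_i-U_i^\infty\big).$$

The first term on the right is Lipschitz by Step 2, and the second tends to zero. The left side is integrable because $s_i\in L_2$. Hence it tends to zero, and $s_i\to0$.

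Third,

$$\Delta\dot x_{e,i}=\big(J_{e,i}\dot\zeta_{r,i}-\dot{\hat x}_{d,i}\big)+J_{e,i}s_i.$$

Again the first term is Lipschitz and the second tends to zero. The integral of the left side converges because $\Delta x_{e,i}\to0$. Hence $\Delta\dot x_{e,i}\to0$. The synchronization errors are differences of vanishing terms, so part 2 is proved.

*Step 4: internal wrench.* Differentiating $J_{\phi,i}\dot\zeta_i=\dot x_{obj}$ and using (6) gives

$$\ddot x_{obj}=g_i-A_iF_{I,i},$$

where

$$A_i=J_{\phi,i}M_{s,i}^{-1}J_{\phi,i}^T,\qquad g_i=J_{\phi,i}M_{s,i}^{-1}\big(\tau_i-C_{s,i}\dot\zeta_i-G_{s,i}\big)+\dot J_{\phi,i}\dot\zeta_i.$$

By Assumptions 2 and 6, $A_i\ge a_0I$ for a constant $a_0>0$. By part 1, $\|g\|\le c(1+\|\tau_r\|)$.

Multiply by $F_{I,i}^T$ and sum over $i$. The object's acceleration drops out because $\sum_iF_{I,i}=0$, leaving

$$a_0\|F_I\|^2\le\sum_iF_{I,i}^TA_iF_{I,i}=\sum_iF_{I,i}^Tg_i\le\|F_I\|\,\|g\|.$$

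Since $F_{Id}$ is bounded, this proves (28). The bound on $\tau$ follows from part 1, that on $\ddot\zeta$ from (6), and that on $F_e$ from (4) and Assumption 6. ∎
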